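# Federated learning over a shared physical channel: the exact cost of finite-resolution converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation is meant to let $m$ workers add their gradients at the cost of one transmission. We determine its cost when each worker has a $p$-level digital-to-analogue converter and the server has a $q$-level analogue-to-digital converter. For smooth strongly convex problems in dimension $d$, reaching the statistical error $1/(mn)$ of $n$ samples per worker takes

$$
(1+o(1))\; d\;\frac{\log^2 n-\log_+^2(n/m)}{8\,\log p\,\log q}
$$

channel uses, as $m,n\to\infty$ with $mnd$ polynomial in $\min\{m,n\}$. The leading term depends on neither the noise level nor the condition number. The lower bound covers all codes and unlimited feedback. With only $r$ rounds of adaptation and $n\ge m$, the cost of averaging becomes $d\,m^{1/(2r)}$, up to logarithmic factors.

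## 1 Introduction

Federated learning spends much of its communication on one operation: adding vectors held by different workers. A radio channel performs this operation by itself, because simultaneous signals superpose. This is the premise of over-the-air computation [NG07] and over-the-air federated learning [AG20].

Zhang and Mou [ZM25] emphasized that a physical channel is not linear from end to end. A signal leaves through a digital-to-analogue converter (DAC) and arrives through an analogue-to-digital converter (ADC), each with few levels. They removed the resulting bias by stochastic post-coding and derived convergence guarantees for SGD. In their architecture each worker has its own link, so the uplink cost is proportional to the number $m$ of workers.

Removing that factor requires a shared channel. There the ADC acts on a sum that typically fluctuates over $\sqrt m$ DAC levels, and it cannot be corrected link by link. Long nonlinear codes or feedback might conceivably overcome this: counting ADC outputs only shows that order $d\log(mn)$ channel uses are needed for squared error $1/(mn)$. We therefore ask:

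> How many uses of a shared channel does federated learning need when the converters at both ends have fixed resolution?

We answer this question up to a factor $1+o(1)$.

- We give a gradient method that transmits digits and locates their sums by search. It is accurate at every fixed noise level, and its cost is the expression in the abstract.
- We prove that no protocol has a smaller leading term. Coding across coordinates cannot reduce it, however large $d$ is.
- We show that limited adaptation has a polynomial price. For $n\ge m$, one-shot averaging costs $d\sqrt m$ channel uses and $r$-round averaging costs $d\,m^{1/(2r)}$, up to logarithms.

Section 2 defines the model and Section 3 the algorithm. Section 4 states the guarantees, Section 5 proves them, and Section 6 discusses what remains open.

**Notations.** Logarithms are natural, and $\log_+x=\max\{\log x,0\}$. The norm is Euclidean. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, and $[m]=\{1,\dots,m\}$. Throughout,

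$$
s=\min\{m,n\},\qquad \ell=\log(mnd),\qquad \Lambda=\tfrac18\big(\log^2n-\log_+^2(n/m)\big).
$$

Direct calculation gives

$$
\Lambda=\tfrac18\log^2 s+\tfrac14\log s\,\log(n/s)=\int_0^\infty f(u)\,du,\qquad f(u)=\min\big\{\tfrac12\log m,\ (\tfrac12\log n-u)_+\big\}. \tag{1}
$$

### 1.1 Additional related works

Zhu et al. [ZDGH21] study one-bit over-the-air aggregation by majority vote. Tegin and Duman [TD21] show that many receive antennas compensate for low-resolution converters. Both analyze particular schemes. The lower bounds of [JMT21, LBO21] for over-the-air optimization and estimation assume an unquantized receiver. Quantized compute-and-forward [HC11] applies a modulo operation before quantization, whereas our ADC is monotone, as in [ZM25].

In layered secure aggregation, Azimi-Abarghouyi [Azi26] finds a margin of about $\frac12\log_2m$ bits per layer. That analysis concerns a fixed modular interface and does not cover interactive or cross-layer codes.

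Several of our techniques have earlier sources.

- The exponent $1/(2r)$ is known for approximating a single parity by threshold circuits of depth $r+1$ [SRK94, CSS18]. Random restrictions and anti-concentration are standard there [IPS97, KW16, CSS18]. The parity argument of [CSS18] takes a union bound over gates, which gives nothing for more than $\sqrt m$ channel uses. Our lower bounds replace it with an entropy argument that scales with $d$.
- The algorithm uses random rotations [SYKM17], quantized gradient differences [MGTR19], and the Körner–Marton idea of adding syndromes [KM79].
- Proposition 1 uses an entropic form of the $O(\sqrt m)$ bound on the total influence of a monotone function; see [Kel11] for such influences.

## 2 Problem setup

Worker $j\in[m]$ holds a loss $F_j:\mathbb R^d\to\mathbb R$, such as its empirical risk. The server must estimate the minimizer $\theta^*$ of $F=\frac1m\sum_jF_j$ with

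$$
\mathbb E\|\widehat\theta-\theta^*\|^2\le\varepsilon^2:=\frac1{mn}. \tag{2}
$$

Formally, $n\ge1$ is just an accuracy parameter. The right side is the usual statistical error with $n$ samples per worker.

### 2.1 Models for physical constraints

Fix integers $p,q\ge2$ and a noise level $\sigma_c\ge0$. We use equally spaced DAC levels, as in [ZM25], and normalize them to $0,\dots,p-1$. At time $t$, each worker sends a symbol $x_{j,t}\in\{0,\dots,p-1\}$. The server observes

$$
y_t=\#\{i\in[q-1]:S_t+\xi_t\ge\tau_{t,i}\},\qquad S_t=\sum_{j=1}^m x_{j,t},\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_c^2).
$$

The server chooses the thresholds $\tau_{t,i}$. Our lower bounds allow arbitrary thresholds. Our algorithm only needs equally spaced ones, that is, a uniform ADC with adjustable gain and offset.

### 2.2 Protocols

A protocol uses the channel $T$ times and may use public and private randomness. The symbol $x_{j,t}$ is any measurable function of $F_j$, the randomness, and all earlier outputs. The thresholds are functions of the randomness and earlier outputs. The estimate is a function of the randomness and $y=(y_1,\dots,y_T)$. This definition includes every use of a free, noiseless downlink.

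A protocol has *$r$ rounds* if time is divided into $r$ consecutive blocks of fixed lengths, and symbols and thresholds depend on outputs from earlier blocks only.

## 3 A gradient method for shared physical channels

This section uses the assumptions and conventions of Section 4.1, with $s$ sufficiently large.

### 3.1 Searching for digit sums

If the workers repeat their symbols, the server can locate the sum by $q$-ary search. Noise matters only in the last steps, where a few parity checks remove it cheaply.

**Lemma 1.** *Let each worker hold $k=O(\sqrt\ell)$ symbols. Suppose each of the $k$ sums lies in a known interval of length $W\le m$. For any $w>0$, the server can estimate all the sums within $w$, with failure probability at most $e^{-9\ell}$, in*

$$
\frac{k}{\log q}\log_+\frac{W}{\max\{w,1\}}+O(\ell^{5/4}\log^2\ell)
$$

*channel uses. If $w\ge\ell$, the remainder is $O(\sqrt\ell)$.*

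The proof is in Section 5.1.1.

### 3.2 Aggregating vectors

The next routine separates the resolution at which workers quantize from the accuracy at which the server learns the average.

**Lemma 2.** *Let worker $j$ hold $v_j$ with $\|v_j\|\le R$. Let $\eta>0$ and $Q\ge1$, with $\log Q=O(\sqrt\ell)$. There is a routine $\mathrm{Agg}(R,Q,\eta)$ that gives worker $j$ a vector $\tilde v_j$ and the server a vector $u$ such that, with probability at least $1-e^{-7\ell}$,*

$$
\max_j\|\tilde v_j-v_j\|\le R/Q,\qquad \Big\|u-\frac1m\sum_j\tilde v_j\Big\|\le\eta .
$$

*Its number of channel uses is at most*

$$
\frac{d\log Q}{\log p\log q}\,\min\Big\{\tfrac12\log m,\ \log_+\frac{R}{\eta\sqrt m}\Big\}+O(d\,\ell^{5/4}\log^2\ell).
$$

*If $\eta=R/Q$, the number is $O(d\sqrt\ell)$.*

The proof is in Section 5.1.2.

### 3.3 The federated algorithm

Each worker keeps a reference gradient $h_j$, and the server tracks their average by a vector $h$. The references are refreshed rarely and accurately. Gradient steps only need a coarse average of the residuals.

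Let $\kappa$ be the condition number in Assumption 1. Set

$$
\alpha=1-\tfrac1{2\kappa},\qquad k_0=\lceil\sqrt\ell\rceil,\qquad M=\alpha^{-k_0},\qquad R_i=4\kappa M^{1-i}.
$$

Let $t_*$ be the least integer with $\alpha^{t_*}\le\varepsilon/2$, and put $K=\lceil t_*/k_0\rceil$.

**Algorithm 1.** Start from $\theta_0=h=h_1=\dots=h_m=0$. For $t=0,\dots,t_*-1$, let $i=\lfloor t/k_0\rfloor$ and do the following.

1. If $k_0$ divides $t$, run $\mathrm{Agg}\big(R_i,2M,\varepsilon/(16K)\big)$ on $v_j=\nabla F_j(\theta_t)-h_j$. Update $h_j\leftarrow h_j+\tilde v_j$ and $h\leftarrow h+u$.
2. Run $\mathrm{Agg}\big(R_{i+1},32\kappa M,R_{i+1}/(32\kappa M)\big)$ on $v_j=\nabla F_j(\theta_t)-h_j$, obtaining a new $u$.
3. The server broadcasts the point $\widehat g_t$ nearest to $h+u$ in a minimal $(\alpha^t/8)$-net of the ball of radius $2\kappa\alpha^t$. Everyone sets $\theta_{t+1}=\theta_t-\widehat g_t/\kappa$.

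Output the projection of $\theta_{t_*}$ onto the unit ball.

## 4 Theoretical guarantees

### 4.1 Technical assumptions

**Assumption 1.** The average $F$ is $1$-strongly convex. Each $\nabla F_j$ is $\kappa$-Lipschitz and satisfies $\|\nabla F_j(0)\|\le1$, where $\kappa\ge1$.

Let $T^*$ be the least length of a protocol that satisfies (2) on every such instance. Let $T_r^*$ be the least length among $r$-round protocols. The upper bounds also use a growth condition.

**Assumption 2.** We have $mnd\le s^{\nu}$ for a fixed $\nu$.

Constants in upper bounds may depend on $p,q,\sigma_c,\kappa,\nu$. Constants in lower bounds depend only on $p,q$.

### 4.2 Results under unlimited adaptation

**Theorem 1.** *The following hold for sufficiently large $s$.*

*(a) Under Assumptions 1 and 2, Algorithm 1 satisfies (2). It broadcasts $O(d\ell)$ downlink bits, and its number of channel uses is at most*

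$$
\frac{d\Lambda}{\log p\log q}+O(d\,\ell^{7/4}\log^2\ell).
$$

*(b) For every $d\ge1$, $\kappa\ge1$ and $\sigma_c\ge0$, without Assumption 2,*

$$
T^*\ge\Big(1-C\,\frac{\log\log s}{\log s}\Big)\frac{d\Lambda}{\log p\log q}.
$$

*Consequently, under Assumption 2, $T^*=(1+o(1))\,d\Lambda/(\log p\log q)$ as $s\to\infty$.*

Sections 5.2 and 5.3 prove the two parts. The last assertion follows from $\Lambda\ge\ell^2/(8\nu^2)$.

The integral in (1) explains the formula. For a digit of weight $e^{-u}$, the sum over workers fluctuates by $\sqrt m$ and must be found within $\max\{1,e^u\sqrt{m/n}\}$. This takes $f(u)/\log q$ channel uses, and there are $1/\log p$ digits per unit of $u$. Thus DAC bits and ADC bits *multiply*. By contrast, with no ADC and no noise, $O(d\ell)$ uses suffice for averaging: send each digit once.

The theorem also applies to statistical risk. Suppose the empirical risks satisfy Assumption 1. Running Algorithm 1 with $n\log n$ in place of $n$ recovers the pooled empirical minimizer with squared error $o(1/(mn))$, at the same leading cost.

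Conversely, let worker $j$ draw $n$ samples from $\mathcal N(v_j,I/d)$, where $\|v_j\|\le1$. The pooled mean has risk $1/(mn)$ for $\frac1m\sum_jv_j$. A worker that knows $v_j$ can simulate its samples. Hence part (b), with $n/C$ in place of $n$, applies to every protocol within a constant factor $C$ of this risk.

Adjustable thresholds affect only the constant. Suppose the ADC has one fixed threshold at a half-integer nearest to $(p-1)m/2$. Split the workers into three nearly equal groups and search for each group's sum separately, while the other two groups transmit the required offset. If the server broadcasts each outcome, this implements the searches of Lemma 1 with constant overhead. The optimal cost is therefore still $\Theta(d\log n\log s)$.

### 4.3 Results under limited adaptation

**Theorem 2.** *For sufficiently large $s$ and all $d,r,\kappa\ge1$ and $\sigma_c\ge0$,*

$$
T_r^*\ge c\,d\,s^{1/(2r)}\,\frac{\log(en/s)}{\sqrt{\log s}}.
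$$

*If $\kappa=1$ and Assumption 2 holds, then $T_r^*=O(d\,\ell^4m^{1/(2r)})$, uniformly in $r$.*

The proof is in Section 5.4. The case $\kappa=1$ is exactly the problem of averaging $m$ vectors in the unit ball. For $n\ge m$, the bounds agree up to logarithms. Separate links need about $md$ symbols in that regime, so one-shot superposition saves only a factor of about $\sqrt m$.

In one round, a polynomial cost persists with ideal transmitters, and even for $n=1$.

**Proposition 1.** *Allow the workers to send arbitrary real numbers. If $mn\ge47$, every one-round protocol satisfying (2) under Assumption 1 has*

$$
T\ge \frac{c\,d}{q}\,\min\{\sqrt m,(mn)^{1/4}\},
$$

*where $c>0$ is universal.*

The proof is in Section 5.5.

## 5 Proofs

### 5.1 Proofs about the transmission routines

#### 5.1.1 Proof of Lemma 1

*Coarse search.* Place the thresholds so that they cut the current interval into $q$ equal parts. Keep the indicated part, enlarged by $\ell/16$ on both sides. It contains the sum unless $|\xi_t|>\ell/16$, which has probability $e^{-\Omega(\ell^2)}$.

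After $t$ steps, the length is at most $Wq^{-t}+\ell/4$. With $w'=\max\{w,\ell\}$, it is at most $w'$ after $\lceil\log_+(2W/w')/\log q\rceil$ steps. This settles the case $w\ge\ell$.

*Exact recovery.* If $w<\ell$, bisect the remaining integers using half-integer thresholds. Each comparison is correct with probability bounded away from $1/2$. Majority votes therefore find a sum with error probability at most $e^{-z}$ in $O(z\log\ell)$ uses, for any $z\ge\log\ell$.

Take $z=\ell^{3/4}$. Given successful coarse searches, the $k$ errors are independent and have magnitude at most $\ell$. More than $b=\lceil11\ell^{1/4}\rceil$ of them are nonzero with probability at most $2^ke^{-11\ell}\le e^{-10\ell}$.

Choose a prime $P\in(2\ell,5\ell)$ and a $2b\times k$ Vandermonde matrix $V$ over $\mathbb F_P$ with distinct nodes. Each worker multiplies its symbol vector by $V$ and writes the resulting residues in binary. Find the $O(b\log\ell)$ sums of these bits by the same search, now with $W=m$ and $z=10\ell$.

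The server now knows $V$ times its error vector, modulo $P$. Any set of at most $2b$ columns is independent, and $P>2\ell$, so this determines the error vector. The extra cost is $O(k\ell^{3/4}\log\ell+b\ell\log^2\ell)$. A union bound gives the failure probability. ∎

#### 5.1.2 Proof of Lemma 2

Apply a fresh public uniformly random rotation. A coordinate of a rotated $v_j$ exceeds $b=R\ell/\sqrt d$ in magnitude with probability at most $2e^{-\ell^2/2}$.

Let $N=p^k$ be the least power of $p$ with $N\ge2Q\ell$. Round each coordinate to the nearest point of $-b+(2b/N)\{0,\dots,N-1\}$. Rotating back defines $\tilde v_j$, with error at most $2R\ell/N\le R/Q$.

Fix a coordinate and let $a_j$ be worker $j$'s grid index. Add independent public integers $z_j$, uniform on $\{0,\dots,N-1\}$. In base $p$, the number $a_j+z_j$ has $k$ uniform low digits and a carry in $\{0,1\}$. By Hoeffding's inequality, each low-digit sum lies in a known interval of length $\ell\sqrt m$, except with probability $e^{-\Omega(\ell^2)}$. The carry sum lies in $[0,m]$.

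Apply Lemma 1 to the low digits and to the carry, with $w=\eta m/(4R\ell)$. This determines $\sum_ja_j$ within $2Nw$. Hence the average of the $\tilde v_j$ is known within $4bw\sqrt d/m=\eta$.

The cost bound follows from $k=\log Q/\log p+O(\log\ell)$ and

$$
\frac{\ell\sqrt m}{\max\{w,1\}}=\min\Big\{\ell\sqrt m,\ \frac{4R\ell^2}{\eta\sqrt m}\Big\}.
$$

If $\eta=R/Q$, then $w=m/(4Q\ell)\ge\ell\sqrt m$, because $\log m\ge\ell/\nu$. Both searches then cost $O(\sqrt\ell)$. A union bound over workers and coordinates finishes the proof. ∎

### 5.2 Proof of Theorem 1(a)

There are $O(\ell)$ calls to $\mathrm{Agg}$, each with fresh randomness. The probability that any call with valid inputs fails is at most $\varepsilon^2/8$. Assume none does. We show by induction that $\|\theta_t-\theta^*\|\le\alpha^t$ and that all inputs are valid.

Initially $\|\theta^*\|\le\|\nabla F(0)\|\le1$, and the residuals have norm at most $1\le R_0$. After the refresh at time $ik_0$, they have norm at most $R_i/(2M)$. Through the start of the next refresh, the iterates stay within $2M^{-i}$ of $\theta_{ik_0}$. The residuals are therefore bounded by

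$$
R_i/(2M)+2\kappa M^{-i}=R_{i+1}.
$$

Four errors separate $\widehat g_t$ from $\nabla F(\theta_t)$:

- the error in $h$, at most $\varepsilon/16\le\alpha^t/8$;
- the two errors in step 2, each at most $M^{-i-1}/8\le\alpha^t/8$;
- the rounding error in step 3, at most $\alpha^t/8$, since $\|h+u\|\le(\kappa+\frac38)\alpha^t$.

An exact gradient step of size $1/\kappa$ contracts the distance to $\theta^*$ by $1-1/\kappa$. Thus

$$
\|\theta_{t+1}-\theta^*\|\le(1-1/\kappa)\alpha^t+\alpha^t/(2\kappa)=\alpha^{t+1}.
$$

Including the failure event, the projected output has risk at most $\varepsilon^2/4+4\cdot\varepsilon^2/8\le\varepsilon^2$.

Step 3 uses $O(d)$ bits per iteration. Step 2 uses $O(d\ell^{3/2})$ symbols in total. In the $i$-th refresh,

$$
\log\frac{R_i}{\eta\sqrt m}=\tfrac12\log n-(i+1)\log M+O(\sqrt\ell).
$$

The function $f$ in (1) is nonincreasing and $1$-Lipschitz, and $K=O(\sqrt\ell)$. Therefore

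$$
\sum_{i<K}\log(2M)\,\big[f((i+1)\log M)+O(\sqrt\ell)\big]\le\Lambda+O(\ell^{3/2}).
$$

Adding the $K$ remainders from Lemma 2 gives the stated cost. ∎

### 5.3 Proof of Theorem 1(b)

A small group of workers affects an output only when the sum is close to a threshold. We will show that this must happen for many essentially different sums, and that each such sum is expensive to locate.

**The hard instances.** Let $X_1,\dots,X_m$ be independent and uniform on $[0,1]^d$, and set $F_j(\theta)=\frac12\|\theta-X_j/\sqrt d\|^2$. Fix the protocol's randomness and all channel noise so that (2) holds on average over $X$. Absorb the noise into the thresholds. The server's estimate $\widehat S=m\sqrt d\,\widehat\theta$ satisfies

$$
\mathbb E\Big\|\widehat S-\sum_jX_j\Big\|^2\le dm/n. \tag{3}
$$

The *query* at time $t$ consists of the thresholds and the functions $\varphi_{j,t}$ for which $x_{j,t}=\varphi_{j,t}(X_j)$. Earlier outputs determine it. Its *margin* is the distance from $S_t$ to the nearest threshold. For a set $A$ of times, write $x_{j,A}=(x_{j,t})_{t\in A}$.

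Put $\psi(\beta)=\beta\log(ep/\beta)$, which increases on $[0,1]$. A variable that takes a default value with probability at least $1-\beta$, and has at most $p$ other values, has entropy at most $\psi(\beta)$.

**States.** A *state* is a random variable $Z$, built from $X$ and independent auxiliary randomness, that determines:

- a group $G\subseteq[m]$ of nonrandom size $g$, and all $X_j$ with $j\notin G$;
- for each $j\in G$, a set $K_j\subseteq[0,1]^d$ of positive volume containing $X_j$.

Let $U_Z$ be the uniform law on $\prod_{j\in G}K_j$. Let $J$ be uniform on $G$ and independent of $X$ given $Z$. Define

$$
a(Z)=\mathbb E\log\frac1{\operatorname{vol}K_J},\qquad \delta(Z)=\mathbb E\,\mathrm{KL}(P_{X_G\mid Z}\,\|\,U_Z).
$$

The first quantity measures what has been disclosed about a typical worker. The second measures how far the remaining uncertainty is from the product law $U_Z$. The *trivial state* has $G=[m]$, $K_j=[0,1]^d$, and $a=\delta=0$.

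**Lemma 3.** *If a state with group size $g$ determines $y$, then*

$$
a(Z)+\delta(Z)\ge\frac d2\log\frac{gn}{2\pi e^2m}.
$$

The next lemma constructs such states by disclosing, with rare exceptions, only symbols sent at times of small margin.

**Lemma 4.** *Let $Z$ have group size $g$ and determine all outputs before a block of $T'$ consecutive times. Take an integer $1\le g'\le g/2$ and $\lambda\ge1$, and put $\beta=2e^{-2\lambda^2}$. Let $A$ be the set of times in the block with margin at most $4p\lambda\sqrt{g'}$. Let $\Gamma$ be a finite-valued function of $(Z,X)$ such that $(Z,\Gamma)$ determines $A$ and the block's queries.*

*Then some state $Z'$ with group size $g'$ determines all outputs through the end of the block, and*

$$
\begin{aligned}
\delta(Z')&\le\delta(Z)+T'\psi(\beta),\\
a(Z')&\le a(Z)+H(x_{J,A}\mid Z,\Gamma,J)+\frac{\delta(Z)+H(\Gamma)}g+T'\psi(\beta).
\end{aligned}
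$$

**The scan.** A protocol may repeat nearly the same query many times. The following procedure selects those that are essentially new.

Suppose $Z$ determines the queries of a block of $T'$ times. Fix a tolerance $k\ge1$ and levels $1\le L_1<\dots<L_I$. Let $A_i$ consist of the times whose margin is at most $L_i$ and that are not in $A_1,\dots,A_{i-1}$. Visit $A_1$ in time order, then $A_2$, and so on.

On visiting $t$, predict the symbol of each $j\in G$. The prediction is a most likely value of $\varphi_{j,t}$ under the uniform law on

$$
\{x\in K_j:\varphi_{j,t'}(x)=x_{j,t'}\text{ for every previously selected }t'\},
$$

with ties broken by a fixed rule. *Select* $t$ if at least $k$ predictions are wrong. Let $B_i\subseteq A_i$ be the selected times.

**Lemma 5.** *There is a universal $C_0\ge1$ such that, with $\rho_i=C_0qL_i/\sqrt k$, every $\gamma>0$ satisfies*

$$
\sum_{i=1}^I\mathbb E|B_i|\,\log\frac{\gamma}{\rho_i}\le\delta(Z)+T'I\gamma .
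$$

These lemmas are proved in Sections 5.3.1–5.3.3. We first deduce the theorem.

**Choice of scales.** Set

$$
\lambda=\log s,\qquad k=m/\lambda^2,\qquad \gamma=\lambda^{-2},\qquad g_i=4^i\lceil m/s\rceil,\qquad L_i=4p\lambda\sqrt{g_i}.
$$

Then $\rho_i=4C_0pq\lambda^2\sqrt{g_i/m}$ doubles with $i$. Let $I$ be the largest integer with $\rho_I\le\gamma/2$. For large $s$,

$$
I\log2=\tfrac12\log s-O(\log\lambda),\qquad I\le\lambda,\qquad g_I\le m/2. \tag{4}
$$

**Few times can be selected.** Scan all $T$ times in the state $Z=y$, with $G=[m]$ and $K_j=[0,1]^d$. This state has $\delta(Z)=H(y)\le T\log q$. Put $N_i=\mathbb E|B_1\cup\dots\cup B_i|$. Since $\log(\gamma/\rho_i)\ge(I-i+1)\log2$, Lemma 5 gives

$$
\log2\sum_{i=1}^IN_i\le T(\log q+1/\lambda). \tag{5}
$$

**Many times must be selected.** Let $\Gamma=(y,A_1,\dots,A_I,B_1,\dots,B_I)$, so that $H(\Gamma)\le T\log(q(2I+1))$. Fix $i$ and put $A=A_1\cup\dots\cup A_i$.

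Given $(\Gamma,J)$, worker $J$'s symbols on $B_1\cup\dots\cup B_i$ determine all its predictions on $A$. At each unselected time, fewer than a fraction $\lambda^{-2}$ of the workers are mispredicted. Describing the selected symbols and then the exceptions gives

$$
H(x_{J,A}\mid\Gamma,J)\le N_i\log p+T\psi(\lambda^{-2}).
$$

Apply Lemma 4 to the trivial state and the whole protocol, with $g'=g_i$. Then apply Lemma 3. Since $g_i\ge4^im/s$ and $\frac12\log(2\pi e^2)<2$,

$$
d\Big(i\log2+\tfrac12\log\frac ns-2\Big)\le N_i\log p+O\Big(\frac{T\log\lambda}{\lambda^2}\Big). \tag{6}
$$

Multiply (6) by $\log2$, sum over $i\le I$, and use (5):

$$
d\Big[\frac{(I\log2)^2}2+I\log2\Big(\tfrac12\log\frac ns-2\Big)\Big]\le T\log p\log q+O\Big(\frac{T\log\lambda}\lambda\Big).
$$

By (1) and (4), the left side is at least $(1-O(\log\lambda/\lambda))\,d\Lambda$. ∎

The proofs of Lemmas 3 and 5 use the Donsker–Varadhan inequality

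$$
\mathbb E_P\phi\le\mathrm{KL}(P\|U)+\log\mathbb E_Ue^\phi. \tag{7}
$$

#### 5.3.1 Proof of Lemma 3

Bobkov and Chistyakov [BC14] proved the following; see also [RS16, eq. (67)]. If independent vectors in $\mathbb R^d$ have densities bounded by $M_j$, their sum has density bounded by $\big(e/\sum_jM_j^{-2/d}\big)^{d/2}$.

Under $U_Z$, the sum $\sum_{j\in G}X_j$ therefore has density at most $(e/V)^{d/2}$, where $V=\sum_{j\in G}(\operatorname{vol}K_j)^{2/d}$.

Let $\chi$ be the density of $\mathcal N(0,(m/n)I_d)$. Both $\widehat S$ and the data outside $G$ are fixed given $Z$, so

$$
\mathbb E_{U_Z}\,\chi\Big(\sum_jX_j-\widehat S\Big)\le(e/V)^{d/2}.
$$

Apply (7) to $\log\chi(\sum_jX_j-\widehat S)$, average over $Z$, and use (3):

$$
-\frac d2\log\frac{2\pi em}n\le\delta(Z)+\frac d2\,(1-\mathbb E\log V).
$$

The arithmetic–geometric mean inequality gives $\mathbb E\log V\ge\log g-2a(Z)/d$. Rearranging proves the claim. ∎

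#### 5.3.2 Proof of Lemma 4

We use three operations on states. Their effects follow from the chain rule for relative entropy.

1. *Restriction.* Replace $G$ by a fresh uniformly random subset $G'$ and reveal $X_{G\setminus G'}$. This does not increase $\delta$.
2. *Hint.* Append a finite-valued variable to $Z$. This increases $\delta$ by at most its entropy.
3. *Disclosure.* For finite-valued functions $\varphi_j$ determined by $Z$, reveal every $\varphi_j(X_j)$ and replace $K_j$ by the corresponding fibre. This does not increase $\delta$, because conditioning $U_Z$ on these values gives the new reference law.

Restrict to a subset $G'$ of size $g'$. Write $S_t(D)=\sum_{j\in D}x_{j,t}$ for $D\subseteq[m]$. Estimate $S_t$ without the data of $G'$ by

$$
\tilde S_t=S_t([m]\setminus G')+\frac{g'}{g-g'}\,S_t(G\setminus G').
$$

The error is

$$
S_t-\tilde S_t=\frac g{g-g'}\Big(S_t(G')-\frac{g'}gS_t(G)\Big).
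$$

Let $L=4p\lambda\sqrt{g'}$, and let $\mathcal E$ be the set of times in the block with $|S_t-\tilde S_t|\ge L/2$. The actual run does not depend on $G'$. Hoeffding's inequality for sampling without replacement [Hoe63] thus gives $\mathbb P(t\in\mathcal E)\le\beta$. Append $\mathcal E$ as a hint; its entropy is at most $T'\psi(\beta)$.

Now proceed through the block in time order. Inductively, the state determines the earlier outputs, hence the query and $\tilde S_t$. If $t\in\mathcal E$, or $\tilde S_t$ is within $L/2$ of a threshold, disclose the symbols of $G'$. Otherwise $S_t$ and $\tilde S_t$ lie in the same ADC cell. In either case $y_t$ is determined.

Call the final state $Z'$, with sets $K_j'$. The bound on $\delta(Z')$ follows from the three operations.

Every disclosed time lies in $A\cup\mathcal E$. Therefore $K_j'$ contains

$$
K_j''=\{x\in K_j:\varphi_{j,t}(x)=x_{j,t}\text{ for all }t\in A\cup\mathcal E\}.
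$$

Draw $J$ uniformly from $G'$. Given $Z$, it is uniform on $G$ and independent of $X$. The variable $\Xi=(Z,\Gamma,J,x_{J,A},\mathcal E,x_{J,\mathcal E})$ determines $K_J''$, which contains $X_J$. Hence

$$
\begin{aligned}
a(Z')-a(Z)&\le\mathbb E\log\frac{\operatorname{vol}K_J}{\operatorname{vol}K_J''}
\le\mathbb E\,\mathrm{KL}(P_{X_J\mid\Xi}\,\|\,\mathrm{Unif}\,K_J)\\
&\le\mathbb E\,\mathrm{KL}(P_{X_J\mid Z,\Gamma,J}\,\|\,\mathrm{Unif}\,K_J)+H(x_{J,A}\mid Z,\Gamma,J)+H(\mathcal E,x_{J,\mathcal E}).
\end{aligned}
$$

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. So the first term is at most $(\delta(Z)+H(\Gamma))/g$. The last term is at most $T'\psi(\beta)$, by subadditivity over times. ∎

#### 5.3.3 Proof of Lemma 5

Let $V_j$ be independent integer-valued variables with modes $\widehat V_j$, and put $v=\sum_j\mathbb P(V_j\ne\widehat V_j)$. The Kolmogorov–Rogozin inequality [Rog61] states that $\max_z\mathbb P(\sum_jV_j=z)\le C/\sqrt v$ for a universal $C$. It implies that, for all $k,L\ge1$ and $\tau\in\mathbb R$,

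$$
\mathbb P\Big(\#\{j:V_j\ne\widehat V_j\}\ge k,\ \Big|\sum_jV_j-\tau\Big|\le L\Big)\le\frac{C_0L}{\sqrt k}. \tag{8}
$$

Indeed, if $v\ge k/2$, sum the bound over at most $3L$ integers. If $v<k/2$, Chebyshev's inequality bounds the probability of the first event by $2/k$.

Condition on $Z$ and freeze the queries. The scan is now a function of $X_G$, which we examine under $U_Z$. Fix disjoint sets $b_1,\dots,b_I$ of times, and list their elements in scanning order.

If $B_i=b_i$ for all $i$, then each listed time in $b_i$ has margin at most $L_i$. It also has at least $k$ wrong predictions, where the predictions use the previously listed times. Conditional on all symbols at those previous times, the workers remain independent under $U_Z$, and the predictions are their modes. Applying (8) to each threshold and each listed time in turn yields

$$
U_Z(B_1=b_1,\dots,B_I=b_I)\le\prod_i\rho_i^{|b_i|}.
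$$

Summing over the sets gives

$$
\mathbb E_{U_Z}\prod_i(\gamma/\rho_i)^{|B_i|}\le(1+I\gamma)^{T'}.
$$

Apply (7) and average over $Z$. ∎

### 5.4 Proof of Theorem 2

**One round.** Let $Z$ have group size $g$ and determine all outputs before a round of length $T'$. It then determines every query of that round. Let $A$ be the set of its times with margin at most $L=4p\lambda\sqrt{g'}$.

Let $b_*$ be the least integer with $2^{b_*}>g$. For $b=0,\dots,b_*$, scan $A$ with the single level $L$ and tolerance $2^b$. Call the selected set $B^{(b)}$. Lemma 5 with $\gamma=e\rho_1$ gives

$$
\mathbb E|B^{(b)}|\le\delta(Z)+CT'L\,2^{-b/2}. \tag{9}
$$

Let $\Gamma$ record $A$ and all these sets, so that $H(\Gamma)\le CT'\log(2g)$.

The set $B^{(b_*)}$ is empty. Given $(Z,\Gamma,J)$, the symbols $x_{J,B^{(0)}}$ determine $x_{J,A}$. For $b\ge1$, the symbols $x_{J,B^{(b)}}$ predict each symbol on $A$ with conditional error probability at most $\min\{1,2^b/g\}$. Describe the symbols on $B^{(b_*-1)},\dots,B^{(0)}$ successively. By (9),

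$$
H(x_{J,A}\mid Z,\Gamma,J)\le\sum_{b=1}^{b_*}\mathbb E|B^{(b-1)}|\;\psi\big(\min\{1,2^b/g\}\big)\le C\Big(\delta(Z)+\frac{T'L}{\sqrt g}\Big).
$$

Lemma 4 therefore gives a state $Z'$ that also determines this round's outputs, with

$$
\begin{aligned}
\delta(Z')&\le\delta(Z)+T'\psi(\beta),\\
a(Z')&\le a(Z)+C\big(\delta(Z)+T'\lambda\sqrt{g'/g}+T'\psi(\beta)\big).
\end{aligned} \tag{10}
$$

**All rounds.** Put $g_r=\lceil2\pi e^3m/s\rceil$ and $z=\lfloor(m/g_r)^{1/r}\rfloor$. Note that $s/128\le m/g_r\le s$. If $z\le1$, then $s^{1/r}<256$, and the lower bound follows from Theorem 1(b) and (1).

Otherwise $r\le\log_2s$ and $z\ge s^{1/r}/256$. Take $g_0=m$ and $g_i=g_rz^{r-i}$ for $1\le i\le r$, so that $g_i/g_{i-1}\le1/z$. Set $\lambda=\sqrt{\log s}$, which makes $\beta=2/s^2$. Starting from the trivial state, apply (10) to each round. The final state satisfies

$$
a+\delta\le CT\big(\lambda z^{-1/2}+r\psi(\beta)\big)\le C'T\sqrt{\log s}\;s^{-1/(2r)}.
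$$

Lemma 3 gives $a+\delta\ge\frac d2\log(en/s)$, proving the lower bound.

**Upper bound.** When $\kappa=1$, strong convexity of the average forces equality in every bound $\langle\nabla F_j(\theta)-\nabla F_j(0),\theta\rangle\le\|\theta\|^2$. Hence $\nabla F_j(\theta)=\theta-v_j$ with $\|v_j\|\le1$, and $\theta^*=\frac1m\sum_jv_j$.

Round each coordinate to a grid of spacing $\varepsilon/(2\sqrt d)$, with nonnegative integer index $a_j$. Choose $N=p^k$ larger than every possible $\sum_ja_j$, with $k=O(\ell)$. Add independent public uniform shifts modulo $N$. As in Lemma 2, all digit sums then lie in known intervals of length $\ell\sqrt m$, except with probability $e^{-\Omega(\ell^2)}$.

Find these sums in parallel by $r$ rounds of $\lceil(\ell\sqrt m+1)^{1/r}\rceil$-ary search with half-integer thresholds. Repeat each comparison $O(\ell)$ times, so that the total failure probability is at most $\varepsilon^2/8$. The sums determine $\sum_ja_j$ modulo $N$, and hence exactly. Projecting the estimate onto the unit ball gives (2).

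The cost is $O(dr\ell^2(\ell\sqrt m)^{1/r})$, which proves the claim for $r\le\ell$. For larger $r$, use $\lfloor\ell\rfloor$ rounds. ∎

### 5.5 Proof of Proposition 1

Put $b=\lceil e\sqrt{2\pi m/n}\rceil\le m$, and form $m'=\lfloor m/b\rfloor$ groups of $b$ workers. Give every worker in group $i$ the loss $\frac12\|\theta-X_i/\sqrt d\|^2$, with $X_i$ independent and uniform on $[0,1]^d$. Give the remaining workers $\frac12\|\theta\|^2$. Fix the randomness and noise as in Section 5.3.

Given $y$ and the other groups' data $X_{-i}$, one can estimate $X_i$ with mean squared error at most $dm/(b^2n)\le d/(2\pi e^2)$. The Gaussian maximum-entropy bound then gives $H(y\mid X_{-i})\ge d/2$.

The transcript is determined by $T(q-1)$ indicators $Y=\mathbf 1\{\sum_iV_i\ge\tau\}$, where $V_i$ is a function of $X_i$. For one indicator, represent each $V_i$ in law as a nondecreasing function of an independent standard logistic variable $\zeta_i$.

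For every $z$, the expectation $\mathbb E[\zeta_i\mathbf 1\{\zeta_i>z\}]$ equals the binary entropy of $\mathbb P(\zeta_i>z)$. Since $Y$ is monotone in each $\zeta_i$ and $\operatorname{Var}\zeta_i=\pi^2/3$,

$$
\sum_iH(Y\mid X_{-i})=\mathbb E\Big[Y\sum_i\zeta_i\Big]\le\tfrac12\,\mathbb E\Big|\sum_i\zeta_i\Big|\le\sqrt{m'}.
$$

Summing over the indicators yields $m'd/2\le Tq\sqrt{m'}$. Finally, $m'\ge c\min\{m,\sqrt{mn}\}$. ∎

## 6 Discussion

With fixed-resolution converters, the benefit of superposition depends on adaptation. For $n\ge m$, averaging costs about $\sqrt m$ channel uses per coordinate in one round and $m^{1/(2r)}$ in $r$ rounds. With unlimited adaptation, every smooth strongly convex problem of fixed condition number can be solved at the leading cost of averaging, $\Lambda/(\log p\log q)$ per coordinate.

The results have several limits. The remainder in Theorem 1 decays slowly relative to the main term and hides the dependence on $\kappa$ and $\sigma_c$. For fixed thresholds we determine only the order of the cost. For $n\ll m$, the exponents in Theorem 2 do not match. The algorithm also assumes synchronized workers with equal channel gains. Its extension to fading channels and several receive antennas remains open.
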